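# Size and Accuracy of Semidefinite Programs for the Multi-Dimensional Kolmogorov-Smirnov Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well small semidefinite programs can approximate the Kolmogorov-Smirnov distance between two weighted point sets in $\mathbb R^d$. The program may depend arbitrarily on the $n$ pooled points. The weights enter it linearly, and it must be accurate for all of them. For fixed $d\ge3$ and $\log^{2d}n\le B\le n$, the best worst-case approximation ratio at size $nB$ is $\Theta((\log n/\log B)^{d-2})$. So near-linear size, which gives the exact distance in the plane, gives no constant ratio in three dimensions. At size $n^c$, for $c>1$ and $d$ large in terms of $c$, the best ratio is $(c/(c-1))^{\Theta(d)}$. The upper bounds come from a deterministic dynamic program. The lower bounds need no complexity assumption, but they apply to these programs and not to arbitrary algorithms.

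## 1 Introduction

This paper studies how much accuracy must be given up to compute the multi-dimensional Kolmogorov-Smirnov distance (dKS) quickly. Jacobs, Namjoo, and Phillips [15] estimate dKS within additive error $\varepsilon$ in three steps. They draw $O(1/\varepsilon^2)$ samples, compress them to a sketch of $\tilde O(1/\varepsilon)$ points, and solve the problem on the sketch. The last step costs $\tilde O(1/\varepsilon^{d/2})$. This is near-linear in the sketch for $d\le2$, and at most near-linear in the sample for $d\le4$.

Their evidence that the last step cannot be much improved rests on a hypothesis about weighted cliques, which has since been refuted [1, 11]. It also leaves open what happens when a multiplicative error is acceptable. We give matching upper and lower bounds on that error, in a model that includes linear programs, semidefinite programs, and dynamic programs built from sums and maxima.

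### 1.1 Solvers for the Multi-Dimensional Kolmogorov-Smirnov Distance

Write $x\preceq z$ if $x_i\le z_i$ for all $i$, and $x\prec z$ if all these inequalities are strict. With $R_z=\{x: x\preceq z\}$, the distance is
$$\mathsf{dKS}(\mu,\nu)=\sup_z|\mu(R_z)-\nu(R_z)|.$$

Let $X$ be a multiset of $n$ points in $\mathbb R^d$, the pooled data. A *labeling* is a vector $w\in[-1,1]^X$ with sum $0$. It defines distributions $\mu_w(x)=(1+w_x)/n$ and $\nu_w(x)=(1-w_x)/n$. Labels $\pm1$ split $X$ into two samples, and other labels share a point between them. Let $w(Y)$ be the total label of the points in $Y$. Then
$$\mathsf{dKS}(w):=\mathsf{dKS}(\mu_w,\nu_w)=\frac2n\|w\|,\qquad\text{where }\ \|w\|=\max_z|w(R_z)|.$$

A *program of size $S$* is an affine map $\mathcal A(w,y,v)$ into the symmetric $S\times S$ matrices. Here $v$ is a scalar and $y$ is any number of auxiliary variables. Its value is
$$\inf\{v:\ \mathcal A(w,y,v)\text{ is positive semidefinite (psd) for some }y\}.$$
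A *solver of size $S$ with $b$ branch bits* is a list of at most $2^b$ such programs, and its value $V(w)$ is the least of their values. For $\rho\ge1$, it is a *$(\rho,\varepsilon)$-solver for $X$* if
$$\mathsf{dKS}(w)-\varepsilon\ \le\ V(w)\ \le\ \rho\cdot\mathsf{dKS}(w)+\varepsilon\qquad\text{for every labeling }w.$$
Any computation on $X$ alone is free, and so is the choice of branch.

A linear program with $S$ inequalities is the case of diagonal $\mathcal A$. A *max-plus circuit* has inputs $0$ and $\pm w_x$, and binary gates $+$ and $\max$. It becomes a linear program with at most two inequalities per gate, by requiring each gate's variable to be at least the sum, or the maximum, of its arguments. Once $X$ is fixed, the Baseline and Sketch algorithms of [15] are such circuits, up to scaling the output. Semidefinite constraints also allow kernel distances and spectral norms of matrices that are linear in $w$.

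### 1.2 Limits of dKS Solvers

We prove the following, for $n$ sufficiently large.

- **Near-linear size.** For fixed $d\ge3$ and $\log^{2d}n\le B\le n$, the best ratio that solvers of size $nB$ achieve on every $X$ is $\Theta((\log n/\log B)^{d-2})$ (Theorem 5). In particular, size $n\operatorname{polylog}n$ forces ratio $\Omega((\log n/\log\log n)^{d-2})$.
- **Polynomial size.** For $c>1$ and $d\ge d_0(c)$, the best ratio at size $n^c$ is $(c/(c-1))^{\Theta(d)}$, with absolute constants in the exponent (Theorem 6). For $c\ge2$ this is $2^{\Theta(d/c)}$.
- **Sampling.** In every fixed dimension, dKS can be estimated with ratio $16^d$ and additive error $\varepsilon$ in $\tilde O(1/\varepsilon^2)$ time. For large $d$, every solver within that budget has worst-case ratio $2^{\Omega(d)}$ (Corollary 7).

In the first two results, the upper bounds are max-plus circuits with no additive error and no branching. The lower bounds allow additive error $1/n$, which is the relevant scale when $X$ is a sketch. Thus semidefinite constraints improve the first trade-off by at most a constant factor.

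Logarithms are base $2$. Hidden constants may depend on $d$, except where we track that dependence explicitly. The notation $\tilde O$ hides logarithmic factors.

## 2 Historical Context and Lower Bound Tools

### 2.1 Other Hardness Results

Computing dKS amounts to finding a deepest point among weighted boxes, which Chan [7] does in about $n^{d/2}$ time. Giannopoulos et al. [12] proved W[1]-hardness in $d$ for related exact discrepancy problems. The bound in [15] builds on Backurs et al. [2] and assumes that weighted $k$-clique needs time $n^{k-o(1)}$. Gorbachev and Künnemann [13] gave bounds for unweighted depth under the hyperclique hypothesis. Both hypotheses are now known to be false, by work of Alman and Vassilevska Williams [1] and of Fischer [11].

Theorem 5 resembles Chazelle's space–time trade-off for dominance sums in the semigroup model [8]. That result concerns the cost of evaluating one range. Ours concerns the accuracy of a bound on all ranges at once.

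### 2.2 Connection to Matrix Factorizations

Yannakakis [18] related the size of linear programs to matrix factorizations. This was extended to approximation in [5] and to semidefinite programs in [10, 14]. We recall the argument in the form we need.

Let $\mathcal S\ne\emptyset$ be the set of points $\omega$ of an affine space at which an affine symmetric $k\times k$ matrix $\mathcal B(\omega)$ is psd. Restrict to the affine hull of $\mathcal S$. There, the range of every $\mathcal B(\omega)$ lies in the range of $\mathcal B(\omega_0)$, where $\omega_0$ is a relative interior point of $\mathcal S$. Compressing to this range makes the constraint strictly feasible. By strong duality, each affine $\ell$ that is nonnegative on $\mathcal S$ agrees on $\mathcal S$ with $c_\ell+\operatorname{Tr}(\mathcal B(\omega)C_\ell)$, where $c_\ell\ge0$ and $C_\ell$ is psd. One more diagonal entry absorbs $c_\ell$.

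**Lemma 1** ([10, 14]). *There are psd matrices $\Phi_\omega,\Psi_\ell$ of order $k+1$ with $\ell(\omega)=\operatorname{Tr}(\Phi_\omega\Psi_\ell)$ for all $\omega\in\mathcal S$ and all affine $\ell$ that are nonnegative on $\mathcal S$.*

Chan, Lee, Raghavendra, and Steurer [6] bounded such factorizations for linear programs, and Lee, Raghavendra, and Steurer [16] did so for semidefinite programs. Their general theorems lose a constant factor in the exponent. For example, Theorem 1.8 of [16] places the optimal order between $\Omega((n/\log n)^{k/4})$ and $1+n^{1+k/2}$. A recent preprint [19] obtains exponential bounds through bounded independence, with an estimate in terms of the squared orders of the blocks.

To separate size $n$ from size $n\operatorname{polylog}n$, we need an estimate that is nearly linear in the order and loses nothing in the exponent.

### 2.3 Box Designs

For $t\ge2$, an *$(m,t,\beta)$-design* is a list of $m$ partitions of $[0,1)^d$ into boxes $\prod_i[a_i,b_i)$, such that any $t$ different boxes intersect in volume at most $\beta$. Boxes of different partitions count as different. Let $E$ be the finite set of all boxes, and let $E(z)$ be the $m$ boxes containing $z$.

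The sides of the boxes cut the cube into a grid. Let $Z$ contain one point from each grid cell. We draw $z\in Z$ with probability equal to the volume of its cell. Independently, we draw $u\in\{0,1\}^E$ with independent bits of mean $p\in(0,1/2]$. Define
$$D(u,z)=\sum_{T\subseteq E(z),\ |T|\le2t-2}\ \prod_{e\in T}\Big(\frac{u_e}p-1\Big).$$
Then $|D|\le(m/p)^{2t}$.

Without the limit on $|T|$, the sum would be $\prod_{e\in E(z)}u_e/p$. This is the density that sets every bit of $E(z)$ to $1$. The omitted terms are orthogonal to polynomials of degree at most $2t-2$. So for every such polynomial $\varphi$ in the bits of $E(z)$,
$$\mathbb E_u[D(u,z)\,\varphi(u)]=\varphi(1,\dots,1).\tag{1}$$
Truncating a planted density in this way is the idea of pseudo-calibration [3]. The next lemma is our main tool.

**Lemma 2.** *Let $\Lambda,U\ge1$ with $|D|\le\Lambda$. Let $M(u,z)=\operatorname{Tr}(\Phi_u\Psi_z)$ for psd matrices of order $r$. Suppose that $M\le U$, that $\mathbb E_uM(u,z)\le1$ for each $z\in Z$, and that $\mathbb E_{u,z}[DM]\le-1/4$. Then, with $C_0=12000$,*
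$$r\ \ge\ \beta^{-1}\big(C_0\,t\,\Lambda^2\ln(4rU)\big)^{-t}.$$

The proof is in Appendix A. It follows the two stages of [16], entropy regularization and degree reduction. The additional idea is to keep the mean $\mathbb E_u\Phi_u$ fixed during regularization. Degree reduction then costs only one factor of $r$.

## 3 Approximating the d-Dimensional Kolmogorov-Smirnov Distance

In the plane, $\|w\|$ has an exact max-plus circuit with $O(n\log n)$ gates, by a standard sweep (cf. [9]). Build a balanced tree on the distinct second coordinates. Each node stores the total label below it and the largest prefix sum below it. Both follow from the children's values by $+$ and $\max$. Insert the points in order of first coordinate, creating $O(\log n)$ gates per point. Read the root after each batch of equal first coordinates. Repeat for $-w$, and take the largest reading.

For $d\ge3$ we reduce to the plane with a range tree of large degree [4], treating several coordinates at a time. Split the first $d-2$ coordinates into $a$ groups of at most $g$ coordinates each. Fix integers $q\ge2$ and $h\ge1$ with $q^h\ge n$. For $Y\subseteq X$, let $\|Y\|_i$ be the maximum of $|w(Y\cap R_z)|$ over those $z$ whose first $i$ groups equal $+\infty$. The circuit is $\mathrm{Bound}(X,0,0)$.

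> **Algorithm 1.** $\mathrm{Bound}(Y,i,j)$, for $|Y|\le q^{h-j}$
>
> 1. If $j=h$, return $|w(Y)|$.
> 2. If $i=a$, return $\|Y\|_a$, using the planar circuit.
> 3. On each axis of group $i+1$, choose fewer than $gq$ cuts so that each open interval they leave holds at most $|Y|/(gq)$ points.
> 4. Write $x'$ for the coordinates of $x$ in this group. For each cell $[\ell,\ell^+)$ of the resulting grid, set $Y_{\rm in}=\{x\in Y:x'\preceq\ell\}$ and $Y_{\rm bd}=\{x\in Y:x'\prec\ell^+\}\setminus Y_{\rm in}$.
> 5. Return the maximum over all cells of $\mathrm{Bound}(Y_{\rm in},i+1,j)+\mathrm{Bound}(Y_{\rm bd},i,j+1)$.

The cuts can be taken at quantiles, and the outer cells are unbounded. Each point of $Y_{\rm bd}$ lies in one of the cell's at most $g$ open intervals. So $|Y_{\rm bd}|\le|Y|/q$, and the size condition is maintained.

**The output is at least $\|w\|$.** Suppose $z'$ lies in the cell $[\ell,\ell^+)$. Then $Y\cap R_z$ is the disjoint union of $Y_{\rm in}\cap R_z$ and $Y_{\rm bd}\cap R_z$. The first set does not change when $z'$ is replaced by $+\infty$. Steps 1 and 2 are exact, so induction gives $\mathrm{Bound}(Y,i,j)\ge\|Y\|_i$.

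**The output is not much larger.** Follow the maximizing cells. The output is then a sum of $\binom{a+h}a$ leaf values, one for each monotone lattice path from $(0,0)$ stopped at $i=a$ or $j=h$. A leaf with set $Y$ has value at most $\|Y\|_0$.

The set $Y_{\rm in}$ is cut from $Y$ by an orthant, and $Y_{\rm bd}$ by a difference of nested orthants. Hence $\|Y_{\rm in}\|_0\le\|Y\|_0$ and $\|Y_{\rm bd}\|_0\le2\|Y\|_0$. Every leaf value is therefore at most $2^h\|w\|$. If $g=1$, each leaf set is cut from $X$ by intervals in $a$ coordinates, and inclusion–exclusion gives the bound $2^a\|w\|$.

**Size.** There are at most $\binom{a+h}a(gq)^{g(i+j)}$ calls with indices $(i,j)$. A leaf takes $O(q^{h-j}\log n)$ time and gates. Any other call has $i<a$ and takes $O((gq)^gq^{h-j}\log n)$. Summing over $(i,j)$ proves the following.

**Lemma 3.** *For every $X$ there is a max-plus circuit whose output lies between $\|w\|$ and $2^h\binom{a+h}a\|w\|$ for all $w\in\mathbb R^X$. If $g=1$, the factor $2^h$ can be replaced by $2^a$. Its size and construction time are*
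$$O\Big(h\tbinom{a+h}a(gq)^{g(a+h)}\log n\Big).$$

## 4 Hardness of Improving the Ratio

### 4.1 Random Sets of Boxes

Our hard instances keep each box of a design with a small probability. With high probability no point lies in many kept boxes. We show that a small solver cannot even certify that every point lies in at most $m/2$ of them.

Fix an $(m,t,\beta)$-design with $2^d|E|\le n$. Let $X$ have one point for each corner of each box, padded to $n$ points with points labeled $0$. For $u\in\{0,1\}^E$, define the labeling $w^u$ by giving a corner of box $e$ the label $(-1)^ku_e$, where $k$ counts its upper endpoints. These labels sum to $0$. Expanding $\prod_i(\mathbf 1[a_i\le z_i]-\mathbf 1[b_i\le z_i])$ shows that
$$w^u(R_z)=f_u(z):=\sum_{e\ni z}u_e\qquad\text{for all }z\in\mathbb R^d.$$

Consider a $(\rho,1/n)$-solver for $X$ of size $S$ with $b$ branch bits. Put $r=S+2n+2$. Choose any $A\ge\max\{m,\ b,\ \ln r,\ 11C_0t^2\}$, and set
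$$p=A^{-2},\qquad\Lambda=A^{6t},\qquad s=\Big\lceil\frac{d\log n}{\log A}\Big\rceil+6t+1.$$
Then $|D|\le\Lambda$. We assume $\rho<m/(4s)$ and derive a lower bound on $r$.

**Most instances are shallow.** Let $\mathcal G=\{u:\max_zf_u(z)\le s\}$. For each $z$ we have $\Pr[f_u(z)\ge s]\le(mp)^s\le A^{-s}$. Since $|Z|\le(2|E|)^d\le n^d$,
$$\Pr[u\notin\mathcal G]\le n^dA^{-s}\le\frac1{2\Lambda}.$$
Let $M_0(u,z)=1-2f_u(z)/m$, which lies in $[-1,1]$. By (1), $\mathbb E[DM_0]=-1$. Hence $\mathbb E[DM_0\mathbf 1_{\mathcal G}]\le-1/2$.

**Choosing a branch.** Since $\rho s\ge1$, we have $2\rho s+2\le4\rho s<m$. So each $u\in\mathcal G$ satisfies
$$V(w^u)\le\frac{2\rho s+1}n<\frac{m-1}n.$$
Assign $u$ to a program attaining $V(w^u)$. This splits $\mathcal G$ into at most $2^b$ parts.

The parts of probability below $2^{-b}/(4\Lambda)$ together contribute at least $-1/4$ to $\mathbb E[DM_0\mathbf 1_{\mathcal G}]$. The other parts therefore contribute at most $-1/4$. Their probabilities sum to at most $1$, so one of them, $\mathcal G'$, has probability $\pi\ge2^{-b}/(4\Lambda)$ and satisfies
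$$\mathbb E[DM_0\mathbf 1_{\mathcal G'}]\le-\pi/4.$$

**Factorizing.** Let $\mathcal A$ be the program of this part. Let $\mathcal S$ be the set of $(w,y,v)$ such that $w$ is a labeling, $\mathcal A(w,y,v)$ is psd, and $v\le(m-1)/n$. Within the hyperplane $\sum_xw_x=0$, this is one psd constraint of order $S+2n+1$.

For each $u\in\mathcal G'$, the set $\mathcal S$ contains a point with $w=w^u$. At every point of $\mathcal S$, the solver's lower guarantee gives
$$w(R_z)\le\frac n2\,\mathsf{dKS}(w)\le\frac n2\Big(v+\frac1n\Big)\le\frac m2.$$
Apply Lemma 1 to the affine functions $1-2w(R_z)/m$, and take $\Phi_u=0$ for $u\notin\mathcal G'$. This shows that $M=M_0\mathbf 1_{\mathcal G'}/\pi$ has a psd factorization of order $r$.

The matrix $M$ satisfies the hypotheses of Lemma 2 with $U=4\Lambda2^b$. Moreover $\ln(4rU)\le3+A+6tA+A\le11tA$. So
$$r\ \ge\ \beta^{-1}\big(11C_0t^2A^{12t+1}\big)^{-t}\ \ge\ \beta^{-1}A^{-13t^2}.$$
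We record the contrapositive.

**Lemma 4.** *Given an $(m,t,\beta)$-design with at most $n/2^d$ boxes, there is a multiset $X$ of $n$ points with the following property. Suppose a $(\rho,1/n)$-solver for $X$ has size $S$ and $b$ branch bits, and some $A$ satisfies*
$$A\ge\max\{m,\ b,\ \ln(S+2n+2),\ 11C_0t^2\}\qquad\text{and}\qquad S+2n+2<\beta^{-1}A^{-13t^2}.$$
*Then*
$$\rho\ \ge\ \frac{m}{4\big(\lceil d\log n/\log A\rceil+6t+1\big)}.$$

Our designs come from grids. A *shape of weight $L$* is a vector $j\in\mathbb Z_{\ge0}^d$ with sum $L$. Given an integer base $N\ge2$, it partitions the cube into $N^L$ boxes with side lengths $N^{-j_i}$. The *join* of several shapes is their coordinatewise maximum. If boxes of these shapes have a common point, their intersection is a box of the join's shape.

### 4.2 Near-Linear Size

Fix $d\ge3$, let $n$ be large, and let $\log^{2d}n\le B\le n$.

For the lower bound, put $L=\lfloor\log n/(60\log B)\rfloor$. If $L=0$, then $\log n/\log B<60$ and the bound follows from $\rho\ge1$. Otherwise we use all shapes of weight $L$, the family behind Roth's discrepancy bound [17]. Their number is
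$$m=\binom{L+d-1}{d-1}\ge\frac{L^{d-1}}{(d-1)!}.$$
Also $m\le\log^{d-1}n$, so $e\,2^dm\le B$.

Take $N=\lfloor(n/(2^dm))^{1/L}\rfloor$, so that there are at most $n/2^d$ boxes. Since $n^{1/L}\ge B^{60}$, we have $N\ge B^{58}\ge L$. Therefore
$$N^L\ge\frac{(N+1)^L}e\ge\frac n{e\,2^dm}\ge\frac nB.$$
Two different shapes have a join of weight at least $L+1$. So this is an $(m,2,\beta)$-design with $\beta^{-1}=N^{L+1}\ge nB^{57}$.

Apply Lemma 4 with $A=B$. Its hypotheses hold whenever $S\le nB$ and $b\le B$, because $\beta^{-1}B^{-52}\ge nB^5$. The denominator in its conclusion is $O(L)$. Thus $\rho=\Omega(L^{d-2})$.

For the upper bound, apply Lemma 3 with $g=1$, $a=d-2$, $q=\lfloor B^{1/(2d)}\rfloor$, and $h=\lceil\log n/\log q\rceil$. Then $h=O(\log n/\log B)$, and the ratio is $O(h^{d-2})$. Since $q^h\le qn$ and $\log^dn\le\sqrt B$, the size is
$$O(h^{d-1}q^{d-1}n\log n)=O(nB^{1-1/(2d)})=o(nB).$$
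This proves our main result.

**Theorem 5.** *For each $d\ge3$ there are $c_d,C_d>0$ such that the following hold for all large $n$ and all $B$ with $\log^{2d}n\le B\le n$.*

1. *There is a multiset $X$ of $n$ points in $\mathbb R^d$ for which every $(\rho,1/n)$-solver of size at most $nB$, with at most $B$ branch bits, has $\rho\ge c_d(\log n/\log B)^{d-2}$.*
2. *Every multiset of $n$ points in $\mathbb R^d$ has a $(\rho,0)$-solver of size at most $nB$, given by a max-plus circuit, with $\rho\le C_d(\log n/\log B)^{d-2}$.*

### 4.3 Polynomial Size

Now fix $c>1$. We take $d$ large in terms of $c$, and then $n$ large in terms of both.

For the lower bound, we seek $t\ge2$ and $\eta>0$ depending only on $c$, together with $m$ shapes of a common weight $L$, such that any $t$ of the shapes have a join of weight at least $(c+\eta)L$.

Given these, the base $N=\lfloor(n/(2^dm))^{1/L}\rfloor$ yields a design with $\beta^{-1}=\Omega(n^{c+\eta})$. Apply Lemma 4 with $A=n^\tau$, where $\tau=\eta/(26t^2)$. Every solver with $S\le n^c$ and $b\le n^\tau$ then has
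$$\rho\ge\frac m{4(d/\tau+6t+2)}.$$
The denominator is linear in $d$. So it suffices to achieve $m\ge(c/(c-1))^{\Omega(d)}$, with an absolute constant in the exponent.

**Shapes for $c\ge1.001$.** Let $t=\lceil2c\rceil+1$, $L=\lfloor d/(16t)\rfloor$, and $m=2^L$. Form $L$ disjoint blocks of $16t$ coordinates. Draw $m$ independent shapes, each with a single $1$ at a random position in every block and zeros elsewhere.

Fix $t$ of the shapes and reveal their $tL$ positions in turn. Given the past, each position repeats an earlier one with probability at most $1/16$. So at least half are repeats with probability at most $2^{tL}16^{-tL/2}=2^{-tL}$. Since $\binom mt2^{-tL}<1$, there is a choice in which every $t$ shapes have a join of weight at least $tL/2\ge(c+\frac12)L$. Here $m=2^{\Omega(d/c)}$, and $\log(c/(c-1))=\Theta(1/c)$ in this range.

**Shapes for $1<c<1.001$.** Let $t=2$ and $k=\lfloor1/(8(c-1))\rfloor\ge125$. Greedily choose vectors in $\{1,\dots,k\}^d$ at pairwise Hamming distance at least $d/2$. Each choice excludes at most $2^dk^{d/2}$ vectors, so we obtain at least $(\sqrt k/2)^d\ge k^{d/4}$ of them.

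Keep those with the most common weight $L\le dk$. This leaves $m\ge k^{d/4}/(dk)$ shapes. Any two have equal sums and $\ell_1$-distance at least $d/2$. Their join therefore has weight at least
$$L+\frac d4\ge\Big(1+\frac1{4k}\Big)L\ge\big(c+(c-1)\big)L.$$
Since $c/(c-1)\le k^2$, this value of $m$ suffices.

**Upper bound.** Apply Lemma 3 with $q=\lceil n^{1/h}\rceil$.

For $c\ge2$, take $g=\lfloor c/2\rfloor$, $a=\lceil(d-2)/g\rceil$, and $h=2a$. The size is $O(n^{3g/2}\log n)=o(n^c)$. The ratio is at most $2^{5a}=2^{O(d/c)}$.

For $c<2$, take $g=1$, $a=d-2$, and $h=\lceil2d/(c-1)\rceil$. The size is $O(n^{1+a/h}\log n)=o(n^c)$. The ratio is at most $(2e(1+h/d))^d\le(c/(c-1))^{O(d)}$.

**Theorem 6.** *There are absolute constants $\gamma,\Gamma>0$ with the following property. For each $c>1$ there are $d_0(c)$ and $\tau(c)>0$ such that, for all $d\ge d_0(c)$ and all $n\ge n_0(c,d)$:*

1. *There is a multiset $X$ of $n$ points in $\mathbb R^d$ for which every $(\rho,1/n)$-solver of size at most $n^c$, with at most $n^{\tau(c)}$ branch bits, has $\rho\ge(c/(c-1))^{\gamma d}$.*
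2. *Every multiset of $n$ points in $\mathbb R^d$ has a $(\rho,0)$-solver of size at most $n^c$, given by a max-plus circuit, with $\rho\le(c/(c-1))^{\Gamma d}$.*

## 5 Application to Computational-Statistical Runtime

In the setting of [15], the distributions $\mu$ and $\nu$ are available through samples that cost constant time each. Theorem 1 and Lemma 2 of [15] give the following for fixed $d$. In $\tilde O(1/\varepsilon^2)$ time, one can compute a set $P$ of $\tilde O(1/\varepsilon)$ points that satisfies $\mathsf{dKS}(\mu,P)\le\varepsilon$ with probability at least $0.9$.

Compute such sets $P$ and $Q$ for $\mu$ and $\nu$, with error $\varepsilon/(2\cdot16^d)$. Give their points weights $1/|P|$ and $-1/|Q|$. Apply Lemma 3 with $g=1$, $a=d-2$, $h=2a$, and $q=\lceil n^{1/h}\rceil$, where $n=|P|+|Q|$. The ratio is at most $2^a\binom{3a}a\le16^d$, and this step takes $\tilde O(1/\varepsilon^{3/2})$ time. The median of $O(\log(1/\delta))$ runs fails with probability at most $\delta$.

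For the converse, apply Theorem 6 with $c=3$ and $n=\lfloor1/\varepsilon\rfloor$. The bound persists at the size of a full sample. Indeed, replace each point of $X$ by $n$ copies. A solver for this multiset, restricted to labelings that agree on copies, is a solver for $X$ of the same size.

**Corollary 7.** *Fix $d\ge3$, and let $\varepsilon,\delta\in(0,1/2)$. In $\tilde O(\varepsilon^{-2}\log(1/\delta))$ time one can compute $\hat v$ such that, with probability at least $1-\delta$,*
$$\mathsf{dKS}(\mu,\nu)-\varepsilon\ \le\ \hat v\ \le\ 16^d\,\mathsf{dKS}(\mu,\nu)+\varepsilon.$$
*Conversely, let $d$ exceed an absolute constant, and let $\varepsilon$ be sufficiently small. There are multisets of $\lfloor1/\varepsilon\rfloor$ points, and of $\lfloor1/\varepsilon\rfloor^2$ points, on which every $(\rho,\varepsilon)$-solver of size $\tilde O(1/\varepsilon^2)$ with $\operatorname{polylog}(1/\varepsilon)$ branch bits has $\rho\ge2^{\Omega(d)}$.*

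So the near-linear runtime of [15] extends to every fixed dimension at the price of a ratio $2^{O(d)}$. Within our model, no replacement for the solving step reduces that price to $2^{o(d)}$.

## 6 Discussion on Future Directions

Our lower bounds concern the solving step, and they use that a solver is valid for fractional labels. They do not cover algorithms with unrestricted branching on the labels, or algorithms that exploit cancellation as fast matrix multiplication does. We do not know whether such an algorithm can achieve a constant ratio on $n$ points in $\mathbb R^3$ in $n\operatorname{polylog}n$ time.

Two gaps remain inside the model. For $B<\log^{2d}n$, the lower bound $\Omega((\log n/\log\log n)^{d-2})$ still holds, but we do not match it throughout that range. We also do not determine the base of the exponential in Corollary 7.

## A Lower Bounds for Psd Factorizations

Here we prove Lemma 2. For matrices, $\preceq$ is the psd order, $\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_{\rm op}$ is the operator norm. We use two standard facts.

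- Klein's inequality: $\operatorname{Tr}[K(\ln K-\ln K')]\ge\operatorname{Tr}(K-K')$ for positive definite $K,K'$.
- For any complex square matrix $K$, $\|e^K\|_{\rm op}\le\exp\big(\lambda_{\max}((K+K^*)/2)\big)$.

**Proof of Lemma 2.**

*Step 1: normalization.* Let $\bar\Psi=\mathbb E_z\Psi_z$, and restrict all matrices to its range. Replace $\Psi_z$ by $\bar\Psi^{-1/2}\Psi_z\bar\Psi^{-1/2}$, and $\Phi_u$ by $\bar\Psi^{1/2}\Phi_u\bar\Psi^{1/2}$. This preserves $M$ and can only decrease $r$, which strengthens the conclusion. So we may assume $\mathbb E_z\Psi_z=I$. Then $\operatorname{Tr}\Phi_u=\mathbb E_zM(u,z)\le U$.

Define $F_u=\mathbb E_z[D(u,z)\Psi_z]$. Its entries have degree at most $2t$ in $u$, and $-\Lambda I\preceq F_u\preceq\Lambda I$. By hypothesis, $\mathbb E_u\operatorname{Tr}(\Phi_uF_u)\le-1/4$.

Add $\theta I$ to every $\Phi_u$, and let $\sigma=\mathbb E_u\Phi_u$ be the new mean. For small enough $\theta>0$, and for all $u$ and $z$,
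$$\operatorname{Tr}\Phi_u\le2U,\qquad\operatorname{Tr}(\sigma\Psi_z)\le2,\qquad\mathbb E_u\operatorname{Tr}(\Phi_uF_u)\le-\tfrac15.\tag{2}$$
Averaging the middle inequality over $z$ gives $\operatorname{Tr}\sigma\le2$. The same inequality gives $\sigma^{1/2}\Psi_z\sigma^{1/2}\preceq2I$, that is,
$$\Psi_z\preceq2\sigma^{-1}.\tag{3}$$

*Step 2: regularization with a fixed mean.* Put $\kappa=\ln(4rU)\ge1$ and $\lambda=20\kappa$. For symmetric $H$, consider
$$J(H)=\mathbb E_u\operatorname{Tr}\exp(H-\lambda F_u)-\operatorname{Tr}(\sigma H).$$
In an orthonormal eigenbasis of $H$ with eigenvalues $\xi_i$, we have $J(H)\ge\sum_i(e^{\xi_i-\lambda\Lambda}-\sigma_{ii}\xi_i)$ and $\theta\le\sigma_{ii}\le2$. So $J(H)\to\infty$ as $\|H\|_{\rm op}\to\infty$, and $J$ has a minimizer $H$. The gradient vanishes there. Thus
$$Y_u:=\exp(H-\lambda F_u)\qquad\text{satisfies}\qquad\mathbb E_uY_u=\sigma.$$

Apply Klein's inequality to $\Phi_u$ and $Y_u$, and average over $u$. Both have mean $\sigma$, so
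$$\operatorname{Tr}(\sigma H)\le\mathbb E\operatorname{Tr}(\Phi_u\ln\Phi_u)+\lambda\,\mathbb E\operatorname{Tr}(\Phi_uF_u).$$
The definition of $Y_u$ gives
$$\lambda\,\mathbb E\operatorname{Tr}(Y_uF_u)=\operatorname{Tr}(\sigma H)-\mathbb E\operatorname{Tr}(Y_u\ln Y_u).$$
By (2), $\mathbb E\operatorname{Tr}(\Phi_u\ln\Phi_u)\le2\ln(2U)$. The scalar inequality $-y\ln y\le y\ln r+1/r$ gives $-\mathbb E\operatorname{Tr}(Y_u\ln Y_u)\le2\ln r+1$. These two bounds sum to at most $2\kappa$. Therefore
$$\mathbb E\operatorname{Tr}(Y_uF_u)\le-\frac15+\frac{2\kappa}\lambda=-\frac1{10}.\tag{4}$$

*Step 3: the square root has approximately low degree.* Since $2\ge\mathbb E\operatorname{Tr}Y_u\ge\exp(\lambda_{\max}(H)-\lambda\Lambda)$, we have $\lambda_{\max}(H)\le\lambda\Lambda+\ln2$. Let $G_u=Y_u^{1/2}$. This is the value at $\zeta=1$ of the entire function
$$\zeta\mapsto\exp\big((H-\zeta\lambda F_u)/2\big).$$
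On the circle $|\zeta|=2$, this function has operator norm at most $e^{2\lambda\Lambda}$. By Cauchy's estimate, its coefficient of $\zeta^i$ has norm at most $2^{-i}e^{2\lambda\Lambda}$. That coefficient is homogeneous of degree $i$ in the entries of $F_u$, so it has degree at most $2ti$ in $u$.

Truncate the series after $i=\lceil5\lambda\Lambda\rceil$. This approximates $G_u$ within $e^{-\lambda\Lambda}$ in operator norm, by a polynomial of degree at most
$$\Delta:=2t\lceil5\lambda\Lambda\rceil\le202\,t\kappa\Lambda.$$

Expand $G_u=\sum_{T\subseteq E}\hat G_T\,\chi_T(u)$ in the orthonormal basis $\chi_T(u)=\prod_{e\in T}\frac{u_e-p}{\sqrt{p(1-p)}}$. The matrices $\hat G_T$ are symmetric. Parseval's identity gives
$$\sum_T\hat G_T^{\,2}=\sigma,\qquad\sum_{|T|>\Delta}\operatorname{Tr}\hat G_T^{\,2}\le re^{-2\lambda\Lambda}\le e^{-39\Lambda}\le\frac1{2000\Lambda^2}.\tag{5}$$

*Step 4: degree reduction.* For each $z$, write $G_u\Psi_z^{1/2}=K^{\rm lo}+K^{\rm hi}$. Here $K^{\rm lo}$ collects the terms $\hat G_T\Psi_z^{1/2}\chi_T(u)$ with $|T\cap E(z)|<t$, and $K^{\rm hi}$ collects the rest. Put
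$$\alpha=\mathbb E_{u,z}\|K^{\rm hi}\|_F^2=\sum_T\mathbb E_z\Big[\mathbf 1\big[|T\cap E(z)|\ge t\big]\operatorname{Tr}(\hat G_T^{\,2}\Psi_z)\Big].$$
If $|T|\le\Delta$, the design property bounds the probability of the indicated event by $\Delta^t\beta$. For these $T$ we use (3). For the other $T$ we drop the indicator and use $\mathbb E_z\Psi_z=I$. By (5),
$$\alpha\le2\Delta^t\beta\operatorname{Tr}(\sigma\sigma^{-1})+\frac1{2000\Lambda^2}=2r\Delta^t\beta+\frac1{2000\Lambda^2}.\tag{6}$$

Now fix $z$ and all bits outside $E(z)$. Each entry of $K^{\rm lo}$ has degree at most $t-1$ in the remaining bits. So $\|K^{\rm lo}\|_F^2$ is a nonnegative polynomial of degree at most $2t-2$ in them, and (1) gives $\mathbb E[D\|K^{\rm lo}\|_F^2]\ge0$. By orthogonality and (2),
$$\mathbb E_u\|K^{\rm lo}\|_F^2\le\mathbb E_u\|G_u\Psi_z^{1/2}\|_F^2=\operatorname{Tr}(\sigma\Psi_z)\le2.$$
The Cauchy–Schwarz inequality then yields
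$$\begin{aligned}
\mathbb E\operatorname{Tr}(Y_uF_u)&=\mathbb E\big[D\,\|G_u\Psi_z^{1/2}\|_F^2\big]\\
&\ge-\Lambda\,\mathbb E\Big[\|K^{\rm hi}\|_F\big(\|G_u\Psi_z^{1/2}\|_F+\|K^{\rm lo}\|_F\big)\Big]\ \ge\ -2\Lambda\sqrt{2\alpha}.
\end{aligned}$$
With (4), this forces $\alpha\ge1/(800\Lambda^2)$. Comparing with (6), and using $t\ge2$,
$$r\ \ge\ \frac1{3000\,\Lambda^2\Delta^t\beta}\ \ge\ \beta^{-1}\big(12000\,t\Lambda^2\kappa\big)^{-t}.\qquad\blacksquare$$
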